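# How Decoupled Sampling from Gaussian Process Posteriors Depends on the Inducing Locations

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled sampling draws a function from a Gaussian process posterior by applying an exact update to a draw from an approximate prior. Its known error bounds have constants that depend on the inducing locations. We determine how far this dependence can be reduced for Matérn-$\nu$ kernels on a $d$-dimensional cube, with noise-free inducing values. With $\ell$ random Fourier features, the expected Wasserstein and pointwise covariance errors vanish uniformly over inducing locations if and only if $d=1$, or $d=2$ and $\nu\le 1/2$. In all other cases, the best constant is of order $\sqrt\kappa$, where $\kappa$ bounds the $\ell^\infty\to\ell^1$ norm of the inverse kernel matrix. When $d\ge2$ and $\nu>1$, every approximate prior with smooth paths, chosen without knowing the locations, has error bounded away from zero on some set of only $\lceil\nu\rceil+1$ points. For $\nu>1$, we also find the exact worst-case covariance rate for each smaller number of points. For the Matérn-5/2 kernel on an interval, the worst-case rate over all locations is $\ell^{-1/5}$.

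## 1 Introduction

Many algorithms built on Gaussian processes (GPs) need entire functions drawn from a posterior. Wilson et al. (2020) obtain them by approximating the prior with random Fourier features (Rahimi and Recht, 2007) and correcting each draw with Matheron's rule. Since the correction uses the true kernel, the method is widely regarded as a remedy for *variance starvation*, the loss of posterior uncertainty in feature-based models.

The supporting theory is an upper bound on the Wasserstein error and another on the covariance error, both revisited by Wilson et al. (2021) and Terenin (2022). Their constants grow with the inverse kernel matrix. Related analyses concern different quantities. Avron et al. (2017) give upper and lower feature counts for spectral approximation of kernel matrices, and Stephenson et al. (2022) give sufficient counts for prior draws in total variation. We know of no published lower bound showing whether decoupled sampling must depend on the inducing locations at all.

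There is reason to hope that it need not, because the update is an orthogonal projection. However, nearly collinear points act as a *noisy* measurement of a transverse derivative, where the noise comes from the prior's highest frequencies. The update is calibrated to this noise. A smooth approximate prior does not supply it, and the resulting draws are overconfident.

We turn this observation into matching upper and lower bounds, and identify exactly the Matérn kernels for which convergence is uniform over the inducing locations.

## 2 Review of decoupled sampling

Let $\mathcal X\subset\mathbb R^d$ be a closed axis-parallel cube centered at the origin. Write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, and let $f\sim\mathcal{GP}(0,k)$ have the unit-variance Matérn kernel
$$k(x,x')=\int e^{i\omega\cdot(x-x')}d\rho(\omega),\qquad d\rho\propto\langle\omega\rangle^{-2\alpha}d\omega,\qquad \alpha=\nu+d/2 .$$
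This kernel is radial, with strictly negative radial derivative away from zero. Its reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^\alpha(\mathbb R^d)$. We write $\|\cdot\|$ for the norm of $\mathcal H$, set $k_x=k(\cdot,x)$, and identify bounded functionals with their representers. Constants in our theorems depend only on $d$, $\nu$ and $\mathcal X$.

### 2.1 Pathwise residuals

A *design* is a nonempty finite set $Z\subset\mathcal X$, with kernel matrix $\mathbf K$. Define
$$P_Zu=k(\cdot,Z)\mathbf K^{-1}u(Z),\qquad R_Zu=u-P_Zu .$$
The function $P_Zu$ is the minimum-norm interpolant of $u$ on $Z$, and $P_Z$ is an orthogonal projection on $\mathcal H$. Given inducing values $\mathbf u$, Matheron's rule represents the posterior as $R_Zf+k(\cdot,Z)\mathbf K^{-1}\mathbf u$. Decoupled sampling replaces $f$ by
$$f^{(w)}=\ell^{-1/2}\sum_{i\le\ell}w_i\phi_i .$$
Here the $w_i$ are independent standard normals, and the $\phi_i$ are independent copies of $\phi(x)=\sqrt2\cos(\theta\cdot x+\tau)$, with $\theta\sim\rho$ and an independent uniform phase $\tau$.

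The map $k_x\mapsto e^{i\omega\cdot x}$ extends to an isometry of $\mathcal H$ into $L^2(\rho)$. We call the image of an element its *symbol*. Let $g_x=R_Zk_x$ have symbol $r_x$. Then $\|g_x\|^2=g_x(x)\le1$ is the conditional variance at $x$, and
$$\psi(x):=R_Z\phi(x)=\sqrt2\,\mathrm{Re}\big(e^{i\tau}r_x(\theta)\big).$$
Given the features, the error in the posterior covariance is
$$\Delta(x,x')=\frac1\ell\sum_{i\le\ell}\psi_i(x)\psi_i(x')-\mathbb E\,\psi(x)\psi(x'),\tag{1}$$
whatever the distribution of $\mathbf u$.

### 2.2 Measures of error

With expectations taken over the features, set
$$\mathcal E_\infty=\mathbb E\sup_{\mathcal X^2}|\Delta|,\qquad \mathcal E_{\rm pt}=\sup_{\mathcal X^2}\mathbb E|\Delta|,\qquad \mathcal E_W=\mathbb E\,W_{2,L^2(\mathcal X)}\big(R_Zf^{(w)},R_Zf\big).$$
The last is the Wasserstein error for fixed $\mathbf u$. Let $W_Z(x)$ be the 2-Wasserstein distance between the two marginals at $x$, which is the absolute difference of their standard deviations. Then
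$$\|W_Z\|_{L^2(\mathcal X)}\le W_{2,L^2(\mathcal X)},\qquad W_Z(x)^2\le|\Delta(x,x)|,\qquad \mathbb E W_Z(x)\ge\tfrac14\mathbb E|\Delta(x,x)| .\tag{2}$$
The first inequality holds for any two processes, since coupling them couples their marginals. For the third, $\Delta(x,x)$ has mean zero, and $W_Z(x)\ge|\Delta(x,x)|/2$ whenever $\Delta(x,x)<0$.

Let $\kappa(Z)=\|\mathbf K^{-1}\|_{\ell^\infty\to\ell^1}\ge1$. Under their regularity assumptions, Wilson et al. (2020, Propositions 3 and 4) bound the error due to the approximate prior by
$$W_{2,L^2}\big(R_Zf^{(w)},R_Zf\big)\lesssim\kappa(Z)\,W_{2,C(\mathcal X)}\big(f^{(w)},f\big),\qquad \mathcal E_\infty\lesssim\frac{|Z|\,\kappa(Z)^2}{\sqrt\ell}.\tag{3}$$

**Motivation.** Both bounds diverge when two inducing points approach each other, although the posterior variance stays below one. We therefore ask: *how much of this dependence on the design is real?*

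## 3 Sampling on worst-case designs

We first fix the number of inducing points, then let it be arbitrary, and finally return to the constants in (3).

### 3.1 Few inducing points

For $0\le q<\nu$ and $\ell\ge2$, define
$$\varepsilon_q(\ell)=\begin{cases}\ell^{-1/2}&2q<\nu,\\ (\log\ell/\ell)^{1/2}&2q=\nu,\\ \ell^{-1+q/\nu}&2q>\nu.\end{cases}$$

**Theorem 1.** *Let $\nu>1$.*

*(a) In every dimension, $\sup_{|Z|\le m}\mathcal E_\infty\asymp\varepsilon_{m-1}(\ell)$ for $1\le m\le\lceil\nu\rceil$.*

*(b) If $d=1$ and $\nu+1/2$ is an integer, then $\sup_Z\mathcal E_\infty\asymp\ell^{-1/(2\nu)}$, where designs of every size are allowed.*

*Proof.* Appendix A. ∎

In two or more dimensions, one more point destroys uniform convergence, and a different smooth basis does not restore it.

**Theorem 2.** *Let $d\ge2$ and $\nu>1$. There is $c>0$ with the following property. Let $\tilde f$ be any random function whose paths are restrictions to $\mathcal X$ of elements of $\mathcal H$, and let $\Theta$ be any random variable on the same probability space. Then some deterministic design with $\lceil\nu\rceil+1$ points satisfies*
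$$\mathbb E\,W_{2,L^2(\mathcal X)}\big(\mathrm{law}(R_Z\tilde f\mid\Theta),\ \mathrm{law}(R_Zf)\big)\ge c .$$
*For random Fourier features and every $\ell$, some design of this size has $\mathcal E_W\ge c$ and $\mathcal E_{\rm pt}\ge c$.*

The theorem covers quadrature features, importance-sampled features and truncated Karhunen–Loève expansions, provided they are chosen without knowing $Z$. Taking $\Theta$ constant covers features that are redrawn for every sample.

*Proof.* Put $N=\lceil\nu\rceil$. Let $D_h^i$ be the $i$-th forward difference at $0$ with step $he_1$, whose symbol is $(e^{ih\omega_1}-1)^i$. Set $s_h=\|D_h^N\|$, which tends to zero with $h$, and $\xi_h=D_h^N/s_h$. Since $\int\omega_1^{2N}d\rho=\infty$, Fatou's lemma gives $s_h/h^N\to\infty$. Hence $\xi_h(u)\to0$ for smooth $u\in\mathcal H$, and the unit vectors $\xi_h$ tend weakly to zero.

Choose $a>0$ so that $\lambda(u)=a\,\partial_2u(0)$ has unit norm. For $b>0$ and small $h$, take
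$$Z=\{0,\,he_1,\dots,(N-1)he_1,\ Nhe_1+ab\,s_he_2\}.\tag{4}$$
The span of $\{k_z:z\in Z\}$ has a basis consisting of $h^{-i}D_h^i$ for $0\le i<N$, together with
$$\xi_h+s_h^{-1}\big(k_{Nhe_1+abs_he_2}-k_{Nhe_1}\big).$$
By dominated convergence of symbols, the first $N$ vectors converge in norm to the functionals $\partial_1^iu(0)$, and the last equals $\xi_h+b\lambda+o(1)$. Let $V$ be the span of these $N$ limits. Reflection symmetry gives $\lambda\perp V$. The Gram matrix of the basis therefore has an invertible block-diagonal limit, with last entry $1+b^2$. Consequently, for $u,u'\in\mathcal H$,
$$\langle P_Zu,u'\rangle\to\langle P_Vu,u'\rangle+\frac{b^2}{1+b^2}\lambda(u)\lambda(u'),$$
where $P_V$ projects onto $V$. Write $t=1/(1+b^2)$, and let $R'$ project onto the orthogonal complement of $V$ and $\lambda$. Taking $u'=k_x$ gives
$$R_Zu(x)\to R'u(x)+t\,\lambda(u)\lambda(k_x)\qquad(u\in\mathcal H).\tag{5}$$

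Apply (5) first to $u=k_x$. The true standard deviation at $x$ tends to
$$\sigma_x(t)=\big(R'k_x(x)+t\,\lambda(k_x)^2\big)^{1/2}.$$
This is *strictly concave* in $t$ when $x_2\ne0$.

Now apply (5) to the paths of $\tilde f$. The limit is affine in $t$, so its conditional $L^2$ norm $\tilde\sigma_x(t)\in[0,\infty]$ is *convex* in $t$. Thus, for $x_2\neq0$,
$$\sum_{t\in\{1/4,1/2,3/4\}}|\tilde\sigma_x(t)-\sigma_x(t)|\ \ge\ \sigma_x(\tfrac12)-\tfrac12\sigma_x(\tfrac14)-\tfrac12\sigma_x(\tfrac34)=:\Gamma(x)>0 .$$
Let $W_Z(x)$ now denote the distance between the marginals for $\tilde f$ given $\Theta$. The distance $W_2$ is lower semicontinuous under weak convergence and dominates the difference of $L^2$ norms. Each summand is therefore at most $\liminf_{h\to0}W_Z(x)$ for the corresponding designs. By Fatou's lemma, for small $h$ one of the three designs satisfies
$$\mathbb E\int_{\mathcal X}W_Z\ge\frac14\int_{\mathcal X}\Gamma .$$
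The right side does not depend on $\tilde f$, so both claims follow from (2). ∎

### 3.2 Arbitrarily many inducing points

Theorem 2 says nothing about $d=1$ or about rough kernels. The following result covers every dimension and smoothness.

**Theorem 3.** *The following are equivalent.*

1. *$\sup_Z\mathcal E_{\rm pt}\to0$ as $\ell\to\infty$.*
2. *$\sup_Z\mathcal E_W\to0$ as $\ell\to\infty$.*
3. *Either $d=1$, or $d=2$ and $\nu\le1/2$.*

*When they fail, both suprema exceed a positive constant for every $\ell$.*

*Proof.* Appendix C. ∎

For $d\ge2$, the threshold is the Sobolev order $\alpha=3/2$. The exponential kernel in the plane lies exactly on it.

Above the threshold, we place the inducing points on a finely corrugated hyperplane. This is a discrete version of boundary homogenization, in which oscillating boundaries add a term to the limiting equation (Arrieta and Lamberti, 2017; Ferraresso and Lamberti, 2019). In the remaining cases, we show that the functions $g_x$, over all designs, form a precompact set. That proof uses logarithmic cutoffs of the kind used in spectral synthesis (Hedberg, 1981). The exponent $3/2$ also governs the map $u\mapsto|u|$ on Sobolev spaces (Bourdaud and Meyer, 1991).

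### 3.3 Error bounds

Where the dependence on the design cannot be removed, we find its exact worst-case order.

**Theorem 4.** *For every $d$, $\nu$ and design $Z$, every continuous random function $\tilde f$, and every $\ell\ge\kappa(Z)$,*
$$W_{2,L^2}(R_Z\tilde f,R_Zf)\lesssim\sqrt{\kappa(Z)}\;W_{2,C(\mathcal X)}(\tilde f,f),\qquad \mathcal E_\infty\lesssim\sqrt{\kappa(Z)/\ell}.$$
*Conversely, let $d\ge2$ and $\alpha>3/2$. For every sufficiently large $\kappa$ there is a design with $\kappa(Z)\le\kappa$ such that*
$$\min\{\mathcal E_{\rm pt},\mathcal E_W\}\gtrsim\min\{1,\sqrt{\kappa/\ell}\}\qquad\text{for all }\ell\ge1 .$$
*On the same design, some $\tilde f$ has $W_{2,C(\mathcal X)}(\tilde f,f)\le1$ and $W_{2,L^2}(R_Z\tilde f,R_Zf)\gtrsim\sqrt\kappa$.*

*Proof.* Appendix B. ∎

The factors $\kappa$ and $|Z|\kappa^2$ in (3) can thus both be replaced by $\sqrt\kappa$. When $d\ge2$ and $\alpha>3/2$, no smaller order is possible.

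## 4 Examples

We specialize to the kernel used in the experiments of Wilson et al. (2020), the Matérn-5/2 kernel $k(r)=(1+r+r^2/3)e^{-r}$.

**Worst-case rates.** Theorems 1 and 2 give the following orders for $\sup_{|Z|\le m}\mathcal E_\infty$.

| | $m\le2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|
| $d=1$ | $\ell^{-1/2}$ | $\ell^{-1/5}$ | $\ell^{-1/5}$ |
| $d\ge2$ | $\ell^{-1/2}$ | $\ell^{-1/5}$ | bounded away from zero |

**Variance starvation with four points.** On $[-1,1]^2$ we have $a^2=3$ and $s_h^2\sim\frac{44}{15}h^5$. To leading order, the design (4) with $b=1$ is
$$(0,0),\quad(h,0),\quad(2h,0),\quad\big(3h,\sqrt{44/5}\,h^{5/2}\big).$$
At $x=(0,1)$, one finds $\lambda(k_x)^2=\frac43e^{-2}$ and $R'k_x(x)=1-\frac{163}{24}e^{-2}$. As $h\to0$, the true variance tends to
$$R'k_x(x)+\tfrac12\lambda(k_x)^2\approx0.171 .$$
By (5) and the law of large numbers, letting $h\to0$ and then $\ell\to\infty$ gives the sampled variance
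$$R'k_x(x)+\tfrac14\lambda(k_x)^2\approx0.126 .$$
About a quarter of the posterior variance is lost.

## 5 Conclusion

For most Matérn kernels, an accurate smooth prior and an exact update do not guarantee an accurate posterior on every design. For $d\ge2$ and $\alpha>3/2$, a small covariance error $\epsilon$ on all designs with $\kappa(Z)\le\kappa$ requires on the order of $\kappa/\epsilon^2$ random features when $\kappa$ is large, and this many suffice. The bad designs have closely spaced points, which gives a statistical reason for the minimum separation that Terenin et al. (2024) recommend on numerical grounds.

These are worst-case results for noise-free inducing values, and we have not analyzed jitter or observation noise. In the convergent cases of Theorem 3, we obtain sharp rates and supremum-norm control over all designs only in the setting of Theorem 1(b).

## References

- J. M. Arrieta and P. D. Lamberti. Higher order elliptic operators on variable domains. Stability results and boundary oscillations for intermediate problems. *J. Differential Equations*, 2017.
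- H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh. Random Fourier features for kernel ridge regression. *ICML*, 2017.
- G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.*, 1991.
- S. De Marchi and R. Schaback. Stability of kernel-based interpolation. *Adv. Comput. Math.*, 2010.
- F. Ferraresso and P. D. Lamberti. On a Babuška paradox for polyharmonic operators. arXiv:1911.10965, 2019.
- L. I. Hedberg. Spectral synthesis in Sobolev spaces, and uniqueness of solutions of the Dirichlet problem. *Acta Math.*, 1981.
- P. Kergin. A natural interpolation of $C^K$ functions. *J. Approx. Theory*, 1980.
- C. A. Micchelli. A constructive approach to Kergin interpolation in $\mathbb R^k$. *Rocky Mountain J. Math.*, 1980.
- M. Passenbrunner and A. Shadrin. On almost everywhere convergence of orthogonal spline projections with arbitrary knots. *J. Approx. Theory*, 2014. arXiv:1308.4824.
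- J. Peetre. *New Thoughts on Besov Spaces*. Duke University, 1976.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- A. Shadrin. The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence. *Acta Math.*, 2001.
- A. Stephenson, R. Allison and E. Pyzer-Knapp. Provably reliable large-scale sampling from Gaussian processes. arXiv:2211.08036, 2022.
- A. Terenin. *Gaussian Processes and Statistical Decision-making in Non-Euclidean Spaces*. arXiv:2202.10613, 2022.
- A. Terenin, D. R. Burt, A. Artemev, S. Flaxman, M. van der Wilk, C. E. Rasmussen and H. Ge. Numerically stable sparse Gaussian processes via minimum separation using cover trees. *JMLR*, 2024.
- J. T. Wilson, V. Borovitskiy, A. Terenin, P. Mostowsky and M. P. Deisenroth. Efficiently sampling functions from Gaussian process posteriors. *ICML*, 2020.
- J. T. Wilson, V. Borovitskiy, A. Terenin, P. Mostowsky and M. P. Deisenroth. Pathwise conditioning of Gaussian processes. *JMLR*, 2021.

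## A Worst-case rates

### A.1 Monte Carlo estimates

We use Kolmogorov's criterion in the following form. Suppose a continuous random function $S$ on $\mathcal X^2$ satisfies $\|S(y)\|_{L^p}\le B$ and $\|S(y)-S(y')\|_{L^p}\le B|y-y'|^\gamma$ for some $p>2d/\gamma$. Then $\mathbb E\sup|S|\lesssim B$.

For a random function $Y$ on $\mathcal X^2$ with independent copies $Y_i$, put $\mathcal S(Y)=\mathbb E\sup|\ell^{-1}\sum_iY_i-\mathbb EY|$. Symmetrize, condition on the $Y_i$, and apply Khintchine's inequality and Kolmogorov's criterion to the random signs. Jensen's inequality then gives
$$\mathcal S(Y)\lesssim\big(\mathbb E\|Y\|_{C^\gamma}^2/\ell\big)^{1/2}.\tag{6}$$
Write $\psi=\phi-\iota$ with $\iota=P_Z\phi$. Since $\|\phi\|_{C^\gamma}\lesssim\langle\theta\rangle^\gamma$, expanding (1) yields, for $0<\gamma<\min\{1,\nu\}$,
$$\mathcal E_\infty\lesssim\ell^{-1/2}\Big(1+\mathbb E\big[\langle\theta\rangle^{2\gamma}\|\iota\|_{C^\gamma}^2\big]\Big)^{1/2}+\mathcal S(\iota\otimes\iota).\tag{7}$$

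**Lemma 5.** *Define $\Delta(x,x)$ by (1), with $r_x$ replaced by any $r$ in the unit ball of $L^2(\rho)$. Suppose $|r|^2\le M$ on a set $A$, where $M\ge1$, and let $V=\int_A|r|^4d\rho$. Then*
$$\mathbb E|\Delta(x,x)|\gtrsim\min\{\sqrt{V/\ell},\,V/M\}.$$

*Proof.* Let $Y_i=\psi_i(x)^2-\mathbb E\psi(x)^2$ and $S=\sum_iY_i^2\mathbf 1\{\theta_i\in A\}$. Given $\theta$, the variance of $\psi(x)^2$ is $|r(\theta)|^4/2$, so $\mathbb ES\ge\ell V/2$. When $\theta_i\in A$ we have $|Y_i|\le2M$, so $\mathbb ES^2\le(\mathbb ES)^2+4M^2\mathbb ES$. The Marcinkiewicz–Zygmund and Hölder inequalities give
$$\mathbb E\Big|\sum_iY_i\Big|\gtrsim\mathbb E\sqrt S\ge\frac{(\mathbb ES)^{3/2}}{(\mathbb ES^2)^{1/2}}\ge\frac{\mathbb ES}{\sqrt{\mathbb ES+4M^2}} .$$
Divide by $\ell$. ∎

### A.2 Proof of Theorem 1(a)

**Upper bound.** Put $q=m-1<\nu$. For points $z_0,\dots,z_q\in\mathcal X$ and $u\in C^q(\mathcal X)$, the polynomial
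$$x\mapsto\sum_{i=0}^q\int_{t_0+\dots+t_i=1,\ t_l\ge0}D^iu\Big(\sum_lt_lz_l\Big)[x-z_0,\dots,x-z_{i-1}]\,dt_1\cdots dt_i$$
interpolates $u$ at these points (Kergin, 1980; Micchelli, 1980). Its coefficients are $O(\|u\|_{C^q})$. Multiplying by a fixed cutoff and using minimality of $P_Zu$ gives $\|P_Zu\|\lesssim\|u\|_{C^q}$ whenever $|Z|\le m$. Since $\mathcal H\subset C^1$,
$$\|\iota\|_{C^1(\mathcal X)}\lesssim\langle\theta\rangle^q .\tag{8}$$

With $\gamma<\min\{1,\nu-q\}$, the first term of (7) is $O(\ell^{-1/2})$. Split the second according to whether $|\theta|\le T$. Using (6) for the first part and the triangle inequality for the other,
$$\mathcal S(\iota\otimes\iota)\lesssim\sqrt{V(T)/\ell}+T^{2q-2\nu},\qquad V(T)=\int_{|\omega|\le T}\langle\omega\rangle^{4q}d\rho .$$
The quantity $V(T)$ has order $1$, $\log T$ or $T^{4q-2\nu}$ in the three cases defining $\varepsilon_q$. Taking $T=\ell^{1/(2\nu)}$ gives the bound.

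**Lower bound.** Take $Z=\{0,he_1,\dots,qhe_1\}$. As $h\to0$, the symbol $r_x$ converges in $L^2(\rho)$ to $r(\omega)=e^{i\omega\cdot x}-Q_x(\omega_1)$, where $Q_x$ is the projection of $e^{i\omega\cdot x}$ onto polynomials in $\omega_1$ of degree at most $q$. The quantity $\mathbb E|\Delta(x,x)|$ is continuous under this convergence, so it suffices to treat $r$.

The coefficient of $\omega_1^q$ in $Q_x$ is proportional to $\int e^{i\omega\cdot x}\pi_q(\omega_1)d\rho$, where $\pi_q$ is the orthonormal polynomial of degree $q$. As a function of $x$, this has nonzero $\partial_1^q$-derivative at the origin. We may therefore fix $x\in\mathcal X\setminus\{0\}$ where it does not vanish.

Then $r\ne0$ and $|r|\lesssim\langle\omega\rangle^q$. If $q\ge1$, also $|r|\gtrsim|\omega|^q$ for large $\omega$ with $|\omega_1|\ge|\omega|/2$. Hence, for $T$ larger than some constant $T_0$,
$$\int_{|\omega|\le T}|r|^4d\rho\asymp V(T)\gtrsim T^{4q-2\nu}.$$
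Lemma 5, with $T=T_0\ell^{1/(2\nu)}$ and $M\asymp T^{2q}$, gives $\mathbb E|\Delta(x,x)|\gtrsim\sqrt{V(T)/\ell}\asymp\varepsilon_q(\ell)$. ∎

### A.3 Proof of Theorem 1(b)

Here $\alpha=p\ge2$ is an integer, and the lower bound is part (a) with $m=p$. For the upper bound, it suffices to prove (8) with $q=p-1$ for all designs.

Fix a compact interval $J$ with $\mathcal X$ in its interior. Let $\mathbb S$ be the space of splines on $J$ of degree $p-1$ with simple knots $Z$, and let $\Pi$ be the $L^2(J)$ projection onto $\mathbb S$. Let $N_i$ be the B-splines, normalized to sum to one. The inverse $(a_{il})$ of their Gram matrix satisfies
$$|a_{il}|\le C\eta^{|i-l|}/|\operatorname{supp}N_l|,$$
where $C$ and $\eta<1$ depend only on $p$. This estimate, due to Ciesielski, rests on Shadrin (2001) and is proved in Passenbrunner and Shadrin (2014, Lemma 4.1).

*Step 1: $\Pi$ increases total variation by at most a constant factor.* For a unit step function, there is an index $i_0$ such that the step differs from $\sum_{i>i_0}N_i$ by a function bounded by one and supported in $\operatorname{supp}N_{i_0}$. The projection of this difference has coefficients $O(\eta^{|i-i_0|})$. Since $\sum c_iN_i$ has variation at most $\sum|c_{i+1}-c_i|$, the projected step has variation $O(1)$. A function $G$ of bounded variation is a constant plus an integral of steps against $dG$, which proves the claim.

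*Step 2: regularity of the residual.* Fix $x\in\mathcal X$ and $n\in\{0,1\}$, and let $g=R_Z\partial_x^nk_x$. Then $\|g\|\lesssim1$, and $g$ vanishes on $Z$. On each half-line outside $\mathcal X$, it is $e^{-|t|}$ times a polynomial of degree below $p$, whose coefficients are therefore $O(1)$. For every $u\in\mathcal H$ vanishing on $Z$,
$$c\sum_{l=0}^p\binom pl\int g^{(l)}u^{(l)}=\langle g,u\rangle=u^{(n)}(x),\tag{9}$$
where $c>0$ is a normalizing constant.

By Taylor's formula, $w\in L^2(J)$ is orthogonal to $\mathbb S$ exactly when $w=u^{(p)}$ for some such $u$ supported in $J$. For these $u$, the value $u^{(n)}(x)$ is the integral of $w$ against $(x-t)_+^{p-1-n}/(p-1-n)!$. Each term of (9) with $l<p$ is the integral of $w$ against a $(p-l)$-fold primitive of $g^{(l)}$, up to a constant factor. Thus (9) says that $g^{(p)}-G\in\mathbb S$ for a function $G$ of variation $O(1)$.

Let $\chi$ be a smooth cutoff, supported inside $J$ and equal to one near $\mathcal X$. Then $(\chi g)^{(p)}\perp\mathbb S$, so
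$$(\chi g)^{(p)}=(I-\Pi)\big(G-((1-\chi)g)^{(p)}\big).$$
By Step 1, $g^{(p)}$ has variation $O(1)$ on $\mathbb R$. Since also $\|g\|_{L^1}\lesssim1$, we get $|\hat g(\omega)|\lesssim\langle\omega\rangle^{-p-1}$.

The symbol of $g$ is $\partial_x^nr_x$, and its modulus is a constant multiple of $\langle\omega\rangle^{2p}|\hat g(\omega)|$. Hence $\|\psi\|_{C^1(\mathcal X)}\lesssim\langle\theta\rangle^{p-1}$. The same bound holds for $\phi$, and (8) follows. ∎

## B Optimal constants

### B.1 Upper bounds in Theorem 4

Since $\mathbf K^{-1}$ is positive definite, $\kappa(Z)=\max_{\|\mathbf s\|_\infty\le1}\mathbf s^\top\mathbf K^{-1}\mathbf s$. Writing $\kappa=\kappa(Z)$, we obtain
$$\sup|P_Zu|\le\|P_Zu\|\le\sqrt\kappa\,\max_Z|u| .\tag{10}$$
So $R_Z$ has norm at most $1+\sqrt\kappa$ on $C(\mathcal X)$. Applying $R_Z$ to a coupling proves the Wasserstein bound.

Fix $0<\gamma<\min\{1,\nu\}$. Then $\|k_x-k_{x'}\|\lesssim|x-x'|^\gamma$, so (10) gives $\|\iota\|_{C^\gamma}\lesssim\sqrt\kappa$. The first term of (7) is therefore $O(\sqrt{\kappa/\ell})$. Moreover,
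$$\mathbb E\,\iota(x)^2=\|P_Zk_x\|^2\le1,\qquad \mathbb E\big(\iota(x)-\iota(x')\big)^2\lesssim|x-x'|^{2\gamma}.$$
An increment of $\iota\otimes\iota$ over distance $\epsilon$ thus has second moment $O(\kappa\epsilon^{2\gamma})$ and absolute value $O(\kappa\epsilon^\gamma)$. Its values obey the same bounds with $\epsilon=1$. Bernstein's inequality and Kolmogorov's criterion give $\mathcal S(\iota\otimes\iota)\lesssim\sqrt{\kappa/\ell}+\kappa/\ell$, which suffices for $\ell\ge\kappa$. ∎

### B.2 Lower bounds in Theorem 4

Put $\beta=\alpha-1/2$, so that $\beta>1$ and $2\beta>d-1$. Write $\omega=(\omega',\omega_d)$. Then
$$\int\langle\omega\rangle^{-2\alpha}d\omega_d\asymp\langle\omega'\rangle^{-2\beta},\qquad \int\omega_d^2\langle\omega\rangle^{-2\alpha}d\omega_d\asymp\langle\omega'\rangle^{2-2\beta}.\tag{11}$$
For small $h$, let $\delta=h^\beta$. For a constant $b\in(0,1]$ chosen below, take the design
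$$Z=\big\{z_n=(hn,(-1)^{n_1}b\delta):\ n\in\mathbb Z^{d-1},\ (hn,0)\in\mathcal X\big\}.$$
As in De Marchi and Schaback (2010), values bounded by one can be interpolated by disjoint bumps of width $h$. Their sum has squared $H^s$ norm $O(|Z|h^{d-2s})$ for integer $s\ge0$, and hence for $s=\alpha$ by interpolation. As $|Z|\lesssim h^{1-d}$, this gives $\kappa(Z)\le C\delta^{-2}$, uniformly in $b$. We choose $h$ so that $C\delta^{-2}=\kappa$.

*Step 1: the normal derivative stays uncertain.* Fix a nonzero smooth function $\zeta\ge0$ with compact support in $\{y\in\mathbb R^{d-1}:(y,0)\in\mathcal X\}$. Define
$$\lambda(u)=\int\zeta(y)\,\partial_du(y,0)\,dy,\qquad \hat\zeta(\omega')=\int\zeta(y)e^{i\omega'\cdot y}dy .$$
The symbol $i\omega_d\hat\zeta(\omega')$ of $\lambda$ lies in $L^2(\rho)$ by (11). On a fixed closed cube $U\subset\mathcal X\cap\{x_d>0\}$, we have $\lambda(k_x)\ge3c_0$ for some $c_0>0$.

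The representer of $\lambda$ is odd in $x_d$, so it is within $c_0$ in norm of an odd function $u_0\in C_c^\infty$. On $Z$, we have $|u_0|\lesssim b\delta$. By (10),
$$|\lambda(P_Zk_x)|\le c_0+\|P_Zu_0\|\le c_0+O(b).$$
Fix $b$ so that this is at most $2c_0$. Then $\lambda(g_x)\ge c_0$ for all $x\in U$.

*Step 2: the design measures this derivative with noise.* Let
$$\mu=\delta^{-1}h^{d-1}\sum_n(-1)^{n_1}\zeta(hn)\,k_{z_n}.$$
By Poisson summation, its symbol is
$$\xi(\omega')\cos(b\delta\omega_d)+\frac{i\sin(b\delta\omega_d)}{\delta}\sum_{l\in\mathbb Z^{d-1}}\hat\zeta(\omega'-2\pi l/h),\tag{12}$$
where $\xi(\omega')=\delta^{-1}\sum_{\eta\in\Lambda}\hat\zeta(\omega'-\eta)$ and $\Lambda=(\pi e_1+2\pi\mathbb Z^{d-1})/h$.

Sums of $|\hat\zeta|$ over translates of either lattice are uniformly bounded. The square of each lattice sum is therefore at most a constant times the sum of the absolute values of its terms. We combine this with (11) and the inequality $\langle\omega'\rangle^{-s}\lesssim\langle\eta\rangle^{-s}\langle\omega'-\eta\rangle^s$ for $s\ge0$. The terms with $l\ne0$ in (12) then have total squared norm at most a constant times
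$$\sum_{l\ne0}\min\{h^{2\beta-2}|l|^{2-2\beta},\ |l|^{-2\beta}\}.$$
This tends to zero with $h$, because $\beta>1$ and $2\beta>d-1$. The term $l=0$ converges to the symbol of $b\lambda$ by dominated convergence. Since $\langle\mu,g_x\rangle=0$, Step 1 gives, uniformly in $x\in U$,
$$\int|\xi|\,|r_x|\,d\rho\ge bc_0-o(1).\tag{13}$$

*Step 3: the noise lives on rare frequencies.* Let $A=\{\omega:\operatorname{dist}(\omega',\Lambda)\le T\}$. We have $\sum_{\eta\in\Lambda}|\eta|^{-2\beta}\asymp\delta^2$, so the same estimates give
$$\rho(A)\le C_T\delta^2,\qquad \int|\xi|^2d\rho\lesssim1,\qquad \int_{A^c}|\xi|^2d\rho\lesssim\int_{|y|>T}|\hat\zeta(y)|\langle y\rangle^{2\beta}dy .$$
Fix $T$ large. For small $h$, (13) and the Cauchy–Schwarz inequality yield
$$\int_A|r_x|^2d\rho\gtrsim1,\qquad\text{and hence}\qquad\int_A|r_x|^4d\rho\gtrsim\delta^{-2}\qquad(x\in U).\tag{14}$$

By (10), $|r_x|^2\lesssim\delta^{-2}$. Lemma 5 gives $\mathbb E|\Delta(x,x)|\gtrsim\min\{1,\sqrt{\kappa/\ell}\}$ on $U$, and (2) transfers this bound to $\mathcal E_W$.

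Finally, integrating the first inequality of (14) over $U$ produces a frequency $\omega$ with $\int_U|r_x(\omega)|^2dx\gtrsim\kappa$. For $u(x)$ equal to $\cos(\omega\cdot x)$ or $\sin(\omega\cdot x)$, we then have $\|R_Zu\|_{L^2(\mathcal X)}\gtrsim\sqrt\kappa$. Take $\tilde f=f+u$. ∎

## C Uniform convergence

Condition 3 of Theorem 3 fails exactly when $d\ge2$ and $\alpha>3/2$. In that case, Theorem 4 with $\kappa\ge\ell$ gives the stated lower bounds. We now assume condition 3 and prove conditions 1 and 2.

Put $j=\lceil\nu\rceil$ and $s=\alpha-j+1$. Then $d/2<s\le3/2$, and $j=1$ if $d=2$. Restriction from $\mathcal H$ to $C^{j-1}(\mathcal X)$ is compact. In this appendix, $\|\cdot\|_s$ is the $H^s$ norm and $F_r$ is the closed $r$-neighborhood of a set $F$.

### C.1 Functions near their zeros

**Lemma 6.** *If a real function $u\in H^s(\mathbb R^d)$ vanishes on a compact set $F$, then for $0<r\le1/2$,*
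$$\int_{F_r}u^2\lesssim r^{2s}\log(1/r)\,\|u\|_s^2 .$$

*Proof.* We first show that every real $v\in L^2(\mathbb R)$ with spectrum in $[-1/r,1/r]$ satisfies
$$\int_{\{|v|\le3r|v'|\}}v'^2\lesssim r^{2s-2}\log(1/r)\,\|v\|_s^2 .\tag{15}$$

Let $V_2(w)^2$ be the supremum of $\sum_i|w(b_i)-w(a_i)|^2$ over nonoverlapping intervals $[a_i,b_i]$. For every $T>0$,
$$|w(b)-w(a)|^2\lesssim\int_a^b(Tw^2+T^{-1}w'^2).$$
This follows from Cauchy–Schwarz if $b-a\le1/T$, and otherwise from the Sobolev inequality on subintervals of length $1/T$. Hence $V_2(w)^2\lesssim T\|w\|_0^2$ when $w$ has spectrum in $[-T,T]$, an estimate that goes back to Peetre (1976). Splitting $v$ into $O(\log(1/r))$ dyadic bands $v_T$ with $1\le T\le2/r$, and using $s\le3/2$, gives
$$V_2(v')\lesssim\sum_TT^{3/2}\|v_T\|_0\lesssim r^{s-3/2}\sqrt{\log(1/r)}\,\|v\|_s .$$

Join each simple zero of $v$ to the next zero of $v'$ on its right, which exists because $v\to0$ at infinity. The function $v$ is strictly monotone on each of these intervals, so they are disjoint. Therefore $\sum_{v(y)=0}v'(y)^2\le V_2(v')^2$.

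Now suppose $|v(t)|\le3r|v'(t)|$, and put $\Omega(t)=\int_{t-6r}^{t+6r}|v''|$. If $|v'(t)|>2\Omega(t)$, then $v'$ keeps its sign and satisfies $|v'|\ge|v'(t)|/2$ on $[t-6r,t+6r]$. In that case $v$ has a zero $y$ in this interval, with $|v'(t)|\le2|v'(y)|$. The left side of (15) is thus at most
$$4\|\Omega\|_0^2+48r\,V_2(v')^2 .$$
Since $\|\Omega\|_0\le12r\|v''\|_0\lesssim r^{s-1}\|v\|_s$, this proves (15).

Return to $u$, and let $v$ be its part with frequencies $|\omega|\le1/r$. Define
$$B(t)=\sup_{|y-t|\le r}\big(|u-v|(y)+r^2|\nabla^2v(y)|\big).$$
As $s>d/2$, the local Sobolev embedding and rescaling give, for any $w\in H^s$,
$$\int\sup_{|y-t|\le r}|w(y)|^2dt\lesssim\int\langle r\omega\rangle^{2s}|\hat w|^2d\omega .$$
Hence $\|B\|_0\lesssim r^s\|u\|_s$.

For $t\in F_r$, Taylor expansion toward a nearest point of $F$ gives $|v(t)|\le2B(t)+r|\nabla v(t)|$. Since $d\le2$, either $|v(t)|\le4B(t)$ or $|v(t)|\le3r|\partial_iv(t)|$ for some $i$. On the latter set, use $v^2\le9r^2(\partial_iv)^2$, apply (15) on lines parallel to $e_i$, and integrate over these lines. Together with $|u|\le|v|+B$, this proves the lemma. ∎

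**Lemma 7.** *Let $g\in\mathcal H$ vanish on a compact set $F$, together with its derivatives of order below $j$. Then there are functions $\chi_L$, vanishing near $F$ and with $1-\chi_L\in C_c^\infty$, such that $\chi_Lg\to g$ weakly in $\mathcal H$ as $L\to\infty$.*

*Proof.* We may assume that $F$ is nonempty and $\|g\|_\alpha=1$. We claim that
$$\int_{F_r}g^2\lesssim r^{2\alpha}\log(1/r).\tag{16}$$
For $j=1$ this is Lemma 6. For $d=1$, apply that lemma to $g^{(j-1)}$. Then use, $j-1$ times, the inequality $\|w\|_{L^2(F_r)}\le r\|w'\|_{L^2(F_r)}$ for $w$ vanishing on $F$. It holds because $F_r\setminus F$ splits into intervals of length at most $r$, each with an endpoint in $F$.

Choose smooth $0\le\eta_r\le1$, equal to one on $F_{r/2}$ and supported in $F_r$, with $|\nabla^i\eta_r|\lesssim r^{-i}$. For large integers $L$, set
$$1-\chi_L=\frac1L\sum_r\eta_r,\qquad r\in\{2^{-L-1},\dots,2^{-2L}\}.$$
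By (16), $(1-\chi_L)g\to0$ in $L^2$. It remains to show that this sequence is bounded in $H^\alpha$.

Let $v_r$ be the part of $g$ with frequencies $|\omega|\le1/r$. By rescaling, multiplication by $\eta_r$ is uniformly bounded for the norm $\|r^{-\alpha}\langle r\omega\rangle^\alpha\hat w\|_{L^2}$. This norm dominates $\|w\|_\alpha$, and is comparable to it for $w=g-v_r$. So $\|\eta_r(g-v_r)\|_\alpha\lesssim1$, and the average of these terms is bounded.

Fix an integer $M>\alpha$. We have $\|\nabla^Mv_r\|_0\lesssim r^{\alpha-M}$. By (16) and $\|g-v_r\|_0\lesssim r^\alpha$, we also have $\|v_r\|_{L^2(F_{3r})}\lesssim r^\alpha\sqrt L$. Grid cubes of side $r$ that meet $F_r$ lie in $F_{3r}$. The interpolation inequality on these cubes gives $\|\nabla^iv_r\|_{L^2(F_r)}\lesssim r^{\alpha-i}\sqrt L$ for $i\le M$. Hence $h_r=\eta_rv_r$ satisfies
$$\|h_r\|_0\lesssim r^\alpha\sqrt L,\qquad \|h_r\|_M\lesssim r^{\alpha-M}\sqrt L .$$
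The sum of $(r\langle\omega\rangle)^{2\alpha}/(1+(r\langle\omega\rangle)^{2M})$ over dyadic $r$ is bounded uniformly in $\omega$. Applying Cauchy–Schwarz at each frequency therefore gives
$$\Big\|\sum_rh_r\Big\|_\alpha^2\lesssim\sum_r\big(r^{-2\alpha}\|h_r\|_0^2+r^{2M-2\alpha}\|h_r\|_M^2\big)\lesssim L^2 .$$
So the average of the $h_r$ is bounded as well. ∎

### C.2 Compactness of the residuals

**Proposition 8.** *Under condition 3, the set $\{R_Zk_x:x\in\mathcal X,\ Z\text{ a design}\}$ is precompact in $\mathcal H$.*

*Proof.* Let $g_n=R_{Z_n}k_{x_n}$. Pass to a subsequence with $x_n\to x$ and $g_n\to g$ weakly. Then $g_n\to g$ in $C^{j-1}(\mathcal X)$, and $\|g_n\|^2=g_n(x_n)\to g(x)$. Norm convergence follows once we show that $\|g\|^2=g(x)$.

Let $F$ be the set of points of $\mathcal X$ where $g$ and its derivatives of order below $j$ vanish. Let $u=\chi_Lg$ be as in Lemma 7. We construct $u_n\to u$ in $\mathcal H$, with $u_n=0$ on $Z_n$ for large $n$.

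Since $g_n$ vanishes on $Z_n$, the sets $Z_n$ eventually lie in any given neighborhood of $\{g=0\}\cap\mathcal X$. If $j=1$, we may therefore take $u_n=u$.

Otherwise $d=1$. Let $O$ be an open neighborhood of $F$ on which $\chi_L=0$. Each zero $y$ of $g$ in $\mathcal X\setminus O$ has multiplicity $m_y\le j-1$. These zeros are isolated, so there are finitely many. Surround them by disjoint closed intervals $I_y$ that contain no other zero of $g$ and on which $g^{(m_y)}\ne0$.

For large $n$, Rolle's theorem applied to $g_n$ shows that $Z_n\cap I_y$ has at most $m_y$ points. These points tend to $y$, and the points of $Z_n$ outside all the intervals lie in $O$. The function $u$ has a zero of multiplicity at least $m_y$ at $y$. By Newton's divided-difference formula, its Lagrange interpolant on $Z_n\cap I_y$ therefore has coefficients tending to zero. Multiply each interpolant by a fixed cutoff, supported in $I_y$ and equal to one near $y$. Subtracting these products from $u$ gives $u_n$.

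In both cases, $\langle g_n,u_n\rangle=R_{Z_n}u_n(x_n)=u_n(x_n)$. Letting $n\to\infty$ gives $\langle g,\chi_Lg\rangle=(\chi_Lg)(x)$. Letting $L\to\infty$ gives $\|g\|^2=g(x)$. ∎

### C.3 Proof of Theorem 3

By Proposition 8, the symbols $r_x$ form a precompact subset of $L^2(\rho)$, so the functions $|r_x|^2$ are uniformly integrable. Since $|\psi(x)\psi(x')|\le|r_x(\theta)|^2+|r_{x'}(\theta)|^2$, the summands in (1) are uniformly integrable over all $Z$, $x$ and $x'$. Truncating them at level $T$ gives
$$\sup_Z\mathcal E_{\rm pt}\le T/\sqrt\ell+\epsilon(T),$$
where $\epsilon(T)\to0$ as $T\to\infty$. This proves condition 1.

For condition 2, let $\lambda_1\ge\lambda_2\ge\dots$ be the summable eigenvalues of the prior covariance operator on $L^2(\mathcal X)$. Project both residual processes onto its first $J$ eigenfunctions. Conditioning decreases covariance and $\mathbb E\Delta=0$, so each discarded part has expected squared norm at most $\sum_{i>J}\lambda_i$.

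The projected processes are centered Gaussians with covariance matrices $\mathbf A$ and $\mathbf B$. By the Powers–Størmer inequality, their Wasserstein distance satisfies
$$W_2^2\le\|\mathbf A^{1/2}-\mathbf B^{1/2}\|_{\rm HS}^2\le\|\mathbf A-\mathbf B\|_{\rm tr}\le\sum_{i,l\le J}|A_{il}-B_{il}| .$$
Each term has expectation at most $|\mathcal X|\,\mathcal E_{\rm pt}$, where $|\mathcal X|$ is the volume of the cube. Therefore
$$\mathcal E_W\le2\Big(\sum_{i>J}\lambda_i\Big)^{1/2}+J\big(|\mathcal X|\,\mathcal E_{\rm pt}\big)^{1/2}.$$
Take the supremum over $Z$, let $\ell\to\infty$, and then let $J\to\infty$. ∎
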